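# Optimal Concentrated Privacy for Selection Mechanisms with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique reports which queries in a stream exceed a noisy threshold. For Gaussian noise, Lebensold, Precup and Balle found its exact pure ex-post privacy loss when the queries are bounded and the mechanism stops at the first positive answer. We remove both restrictions. For arbitrary adaptive queries of sensitivity $\Delta$, we prove an ex-post guarantee under zero-concentrated differential privacy (zCDP). In particular, at most $k$ positive answers among at most $n$ queries cost
$$\rho=\frac{\Delta^2}{2\sigma_X^2}+\frac{\Delta^2}{\sigma_Z^2}\,k\log\frac{14n}{k},$$
where $\sigma_X$ and $\sigma_Z$ are the threshold and query noise scales. The leading constant is optimal as $n/k\to\infty$. The same method gives bounds with the optimal leading constant for Gaussian Report Noisy Max and one-shot top-$k$ selection. For bounded queries, we also extend the exact pure formula to every transcript and to all positive log-concave noise densities. With Gaussian noise this formula grows at least linearly in $k$ and in the query range, so relaxing pure privacy is necessary for our main bound.

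## 1 INTRODUCTION

Differential privacy (DP) (Dwork et al., 2006) limits how many statistics can be released accurately. An analyst who monitors energy use or mobility over a long period usually cares about only a few unusual measurements, and selection mechanisms let the analyst spend the privacy budget mainly on those. Offline, *Report Noisy Max* returns the index of the largest noisy query. Online, *Above Threshold* returns the first query to cross a noisy threshold, and the *Sparse Vector Technique* (SVT) continues past the first crossing (Dwork et al., 2009).

Gaussian noise is attractive here because of its light tails, but it complicates the accounting. Zhu and Wang (2020) gave Rényi bounds with an additive term that does not vanish with the sensitivity and that accumulates over positive answers. Lebensold et al. (2024) avoided this term by computing the exact worst-case loss of each output of Above Threshold. Their result requires queries in a known interval and covers one positive answer. For $k$ positive answers they restart the mechanism and add up $k$ worst-case losses.

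**Contributions.** Our main result (Theorem 4) is an ex-post zCDP bound for Gaussian SVT. It makes no assumption on the range of the queries, the threshold, the ratio of the noise scales or the stopping rule. In the high-privacy regime it gives $(\epsilon,\delta)$-DP with $\epsilon$ growing as $\sqrt{k\log(14n/k)\log(1/\delta)}$. We prove the same bound for one-shot top-$k$ selection (Theorem 3), and show that the leading constant of the zCDP parameter is optimal in both cases (Theorem 6).

The bound of Lebensold et al. is attained, so it cannot be lowered in its own setting. Theorem 8 recovers it as a special case of an exact pure formula for all transcripts and for log-concave noise. Both kinds of accounting give fully adaptive mechanisms with no failure probability (Corollary 9).

## 2 PRELIMINARIES

**Differential Privacy.** We write $D\simeq D'$ for neighboring datasets. Every query is real-valued and has sensitivity $\Delta$, meaning $|q(D)-q(D')|\le\Delta$ whenever $D\simeq D'$. Logarithms are natural. The standard Gaussian density and CDF are $\phi$ and $\Phi$, and $\bar G=1-G$ for any CDF $G$.

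**Definition 1** (Ex-post guarantees; Ligett et al., 2017; Ghazi et al., 2025; Räisä et al., 2026). Let $M$ have discrete outputs, and let $P,P'$ be the laws of $M(D),M(D')$. Each condition below is required for all $D\simeq D'$.

- $M$ is *$\epsilon_{\rm p}$-ex-post-DP* if $\log(P(o)/P'(o))\le\epsilon_{\rm p}(o)$ for every $o$.
- For $\alpha>1$, $M$ is *$(\alpha,\epsilon_{\rm p})$-ex-post-RDP* if
$$\sum_o P(o)^\alpha P'(o)^{1-\alpha}e^{-(\alpha-1)\epsilon_{\rm p}(o)}\le1.\tag{1}$$
- $M$ is *$\rho_{\rm p}$-ex-post-zCDP* if it is $(\alpha,\alpha\rho_{\rm p})$-ex-post-RDP for every $\alpha>1$.

Constant functions give pure DP, Rényi DP (Mironov, 2017) and zCDP (Bun and Steinke, 2016). By Markov's inequality, (1) implies that the privacy loss exceeds $\epsilon_{\rm p}(o)+\log(1/\delta)/(\alpha-1)$ with probability at most $\delta$. In particular, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Answering $n$ adaptive queries with $\mathcal N(0,\sigma^2)$ noise is $n\Delta^2/(2\sigma^2)$-zCDP (Bun and Steinke, 2016).

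**Gaussian Top-$k$.** This mechanism adds independent $\mathcal N(0,\sigma_Z^2)$ noise once to each of $n$ queries. It returns the indices of the $k$ largest values, in order. Report Noisy Max is the case $k=1$.

**Gaussian Sparse Vector.** The following algorithm covers SVT both with and without resampling of the threshold.

> **Algorithm 1.** Input: dataset $D$, threshold $\tau$, noise scales $\sigma_X,\sigma_Z>0$.
>
> For $i=1,2,\dots$, until the analyst stops:
> 1. Receive a query $q_i$.
> 2. If $i=1$ or the analyst requests it, draw a fresh $\hat\tau=\tau+\mathcal N(0,\sigma_X^2)$.
> 3. Output $\top$ if $q_i(D)+\mathcal N(0,\sigma_Z^2)\ge\hat\tau$, and $\bot$ otherwise.

All of the analyst's choices may depend on earlier outputs. By conditioning on the analyst's coins, we take these choices to be deterministic. A transcript $o$ has $t(o)$ answers, of which $k(o)$ are $\top$, and it uses $N(o)$ threshold draws. An infinite transcript is assigned infinite ex-post cost and is omitted from (1). Throughout,
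$$r=\Delta/\sigma_Z,\qquad r_X=\Delta/\sigma_X .$$

Let $X$ be the threshold noise and $G$ the CDF of the query noise. For an interval $[a,b]$, put
$$F_\xi(t,k)=\mathbb E\left[G(X+\tau-b+\xi)^{t-k}\,\bar G(X+\tau-a-\xi)^{k}\right].$$

**Theorem 2** (Lebensold et al., 2024). *For Gaussian noise and queries with values in $[a,b]$, Above Threshold is ex-post-DP with $\epsilon_{\rm p}(\bot^{t-1}\top)=\log\big(F_\Delta(t,1)/F_0(t,1)\big)$.*

This is the form that their proof establishes. The printed statement omits the logarithm and has slips in the arguments of $\Phi$.

## 3 CONCENTRATED PRIVATE GAUSSIAN MECHANISMS

We start with offline selection, where the method appears without adaptivity. All proofs are in the appendix.

### 3.1 Warm-Up: Report Noisy Max and Top-$k$

**Theorem 3** (zCDP for Gaussian Top-$k$). *For all $1\le k\le n$, Gaussian top-$k$ satisfies $\rho$-zCDP with $\rho=r^2k\log(14n/k)$. In particular, Gaussian Report Noisy Max satisfies $r^2\log(14n)$-zCDP.*

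The proof moves the query values along the segment from $q(D')$ to $q(D)$. It suffices to show that the score, which is the derivative of the output's log-probability, is sub-Gaussian at every point of this segment. We bound the exponentially tilted probability of each output by a multiple of its probability under the *same mechanism with different noise*. Those probabilities sum to one, which bounds the moment generating function of the score.

The optimal constant comes from translation invariance. Classical proofs shift all noisy values by $\Delta$, so that rejected queries are free and selected queries pay for sensitivity $2\Delta$. We shift by only $c\Delta$, where $c=\coth y-1/y$ and $y$ is proportional to the tilt. Small tilts then pay for sensitivity about $\Delta$, and the full shift is approached only for large tilts.

### 3.2 Ex-Post Gaussian Sparse Vector

**Theorem 4** (Ex-post zCDP for Gaussian SVT). *Fix any $\ell\ge3$. For every analyst, Algorithm 1 satisfies $\rho_\ell$-ex-post-zCDP with*
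$$\rho_\ell(o)=\frac{r_X^2}{2}\,N(o)+r^2\left(\ell\,k(o)+5e^{-\ell}\,t(o)\right).$$

Each positive answer costs $\ell r^2$, and each query costs $5e^{-\ell}r^2$. The parameter $\ell$ belongs to the accounting and does not affect the mechanism. It can be optimized in advance, or eliminated for a doubly logarithmic price.

**Corollary 5.**

*(i) If the analyst uses at most $N$ thresholds and $n$ queries, and stops by the $k$-th $\top$, where $1\le k\le n$, then Algorithm 1 satisfies $\rho$-zCDP with*
$$\rho=\frac{Nr_X^2}{2}+r^2k\log\frac{14n}{k}.$$

*(ii) For every analyst who asks at least one query, and every $\alpha>1$, Algorithm 1 is $(\alpha,\epsilon_{\rm p})$-ex-post-RDP with*
$$\epsilon_{\rm p}(o)=\alpha\left(\frac{N(o)r_X^2}{2}+r^2\bar k\log\frac{26t}{\bar k}\right)+\frac{2\log\big(2+\log(t/\bar k)\big)}{\alpha-1},$$
*where $t=t(o)$ and $\bar k=\max\{k(o),1\}$.*

The coefficient of $r^2k\log(n/k)$ cannot be reduced.

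**Theorem 6** (Optimality). *Fix $\sigma_X,\sigma_Z$ and $\eta>0$. Let $\rho^*$ be the least zCDP parameter valid for all queries of sensitivity $\Delta$, either for Gaussian top-$k$ or for the setting of Corollary 5(i) with $N=1$. There is a constant $C$, independent of $k$, such that $n\ge Ck$ implies*
$$\liminf_{\Delta\to0}\frac{\rho^*}{r^2}\ge(1-\eta)\,k\log\frac nk .$$

The logarithm is caused by the Gaussian tail. For logistic noise, the same proof removes all dependence on the length of the stream.

**Proposition 7.** *If the query noise in Algorithm 1 is $\sigma_Z$ times a standard logistic variable, the algorithm is ex-post-zCDP with $\rho_{\rm p}(o)=\big(N(o)r_X^2+k(o)r^2\big)/2$.*

Charging each $\top$ its classical pure cost $2r$ and converting to zCDP gives $2r^2$ per positive answer, four times as much.

### 3.3 Exact Pure Loss for Every Transcript

**Theorem 8** (Pure ex-post SVT). *Run Algorithm 1 with one threshold draw, and let the threshold noise and the query noise have any positive log-concave densities on $\mathbb R$. Suppose the queries take values in $[a,b]$, with $\Delta\le b-a$. Then the algorithm is ex-post-DP with*
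$$\epsilon_{\rm p}(o)=\log\frac{F_\Delta(t,k)}{F_0(t,k)},\qquad t=t(o),\ k=k(o).$$
*For each $o$, some queries and neighboring datasets attain this value. For Gaussian query noise,*
$$\epsilon_{\rm p}(o)\ge\min\{k,t-k\}\,\frac{\Delta(b-a-\Delta)}{\sigma_Z^2}.\tag{2}$$

With several threshold draws the probability of a transcript factorizes, so the exact losses of the segments add. Theorem 2 is the Gaussian case with $k=1$.

Inequality (2) explains why Theorem 4 uses zCDP. For unbounded queries, no finite pure guarantee exists on a transcript that contains both symbols. For bounded queries with $\Delta<b-a$ and $k\le t/2$, every pure guarantee grows at least linearly in $k$.

### 3.4 Fully Adaptive Budgets

**Corollary 9.** *Fix a budget $B$, and consider interactions of any finite length. Before answering a query, halt if either possible answer would take the ex-post cost above $B$. With the cost $\rho_\ell$ of Theorem 4, the interaction is $B$-zCDP. With the cost and hypotheses of Theorem 8, it is $B$-DP with $\delta=0$.*

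Indeed, the halting rule is part of a valid analyst, and all of that analyst's transcripts cost at most $B$.

We do not use the general filter of Lebensold et al. (2024), because it needs an additional hypothesis. That filter admits an $(\epsilon_{\max},\delta)$-probabilistic-DP mechanism whenever the past ex-post losses plus $\epsilon_{\max}$ are below the budget, and it charges $\delta$ only once. Consider a mechanism that reveals $D$ with probability $\delta$ and otherwise outputs a fixed symbol. It has $\epsilon_{\max}=0$, and the fixed symbol has ex-post loss $0$. The filter therefore repeats it until $D$ is revealed.

## 4 NUMERICAL COMPARISON

We compare closed-form bounds and report no experiments. Take $n=1000k$, $\sigma_Z=\sqrt3\,\sigma_X$ and $\delta=10^{-5}$. Under the conversion of Section 2, a Rényi curve $\alpha Ar^2+C/(\alpha-1)$ gives
$$\epsilon/r\to2\sqrt{A\big(C+\log(1/\delta)\big)}\qquad\text{as }\Delta\to0 .$$
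The single-threshold bound of Zhu and Wang (2020) has $Ar^2=r_X^2/2+2kr^2$ and $C\ge\log\binom nk$. We evaluate it at $C=\log\binom nk$. The third row below applies its $k=1$ case to $k$ restarted runs, each with failure probability $\delta/(2k)$, and then uses advanced composition.

| Limit of $\epsilon/r$ (two significant figures) | $k=1$ | $k=10$ | $k=100$ | $k=1000$ |
|---|---|---|---|---|
| Post-processing the Gaussian mechanism | 150 | 480 | 1500 | 4800 |
| Zhu and Wang, one threshold | **16** | 87 | 800 | 8000 |
| Restarts with advanced composition | 81 | 280 | 980 | 3400 |
| Corollary 5(i), one threshold | 23 | **67** | **210** | **660** |

For very few positive answers and small $\delta$, the earlier Rényi bound remains smaller. Both curves are valid, so one may take their minimum.

Now restart after every $\top$, as Lebensold et al. do, with $[a,b]=[0,1]$ and $\sigma_X=0.1$. Our limit is at most $22.6\sqrt k$. By (2), the corresponding value for their pure accounting is at least $5.7k$, provided no run stops at its first query. Ours is therefore smaller for all $k\ge16$, at the price of $\delta=10^{-5}$.

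## 5 RELATED WORK

**Gaussian Selection.** The closest works are Lebensold et al. (2024) and Zhu and Wang (2020). The idea behind Theorem 8, that the worst case lies at a corner of the query range, is due to the former. We replace their Gaussian calculation with a correlation inequality. The latter also obtain $\sqrt k$ growth under approximate DP by composing stages, with a further logarithmic dependence on $1/\delta$. For Report Noisy Max, Zhu and Wang (2022) prove the Rényi bound $2\alpha r^2+\log n/(\alpha-1)$, and Koskela et al. (2024) give a sharper analogue for privacy profiles. Composed directly $k$ times, these bounds pay a factor $n^k$ in $\delta$.

**Other Noise Distributions.** Top-$k$ selection with Gumbel noise is an iterated exponential mechanism (Durfee and Rogers, 2019). Its bounded-range property saves a factor of four in zCDP (Dong et al., 2020; Cesar and Rogers, 2021), and the extremal expression in our Lemma 11 also occurs in that analysis. Durfee (2023) applies related ideas to Above Threshold, particularly for monotone queries. Qiao et al. (2021) treat one-shot Laplace top-$k$. Target charging (Cohen and Lyu, 2023) covers general private tests, and Liu et al. (2026) extend it to approximate Rényi filters. Those guarantees include a failure probability.

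**Ex-Post Privacy and Filters.** Ex-post Rényi DP is due to Ghazi et al. (2025) and Räisä et al. (2026). The latter also define ex-post zCDP, prove post-processing and composition results, and record the passage from bounded ex-post cost to an ex-ante guarantee that Corollary 9 uses. Rényi filters go back to Feldman and Zrnic (2021).

**Proof Techniques.** Shifting the threshold is the classical SVT argument (see Lyu et al., 2017). Lemma 10 is an infinitesimal, output-dependent version of group privacy for zCDP (Bun and Steinke, 2016), proved with the standard variational formulas for divergences. Pierquin et al. (2026) give a different bound on Rényi divergence, through Fisher information along a path.

## 6 CONCLUSION

We determined the zCDP cost of Gaussian SVT and top-$k$ selection to leading order, with no assumption on the query range. We also found the exact pure loss of every SVT transcript for bounded queries. The constants inside the logarithms are not optimized. Our lower bound concerns the zCDP parameter, and the exact $(\epsilon,\delta)$ profile remains open.

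## References

- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Cesar, M. and Rogers, R. (2021). Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. arXiv:2004.07223.
- Cohen, E. and Lyu, X. (2023). The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044.
- Dong, J., Durfee, D., and Rogers, R. (2020). Optimal differential privacy composition for exponential mechanisms. *ICML*.
- Durfee, D. (2023). Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177.
- Durfee, D. and Rogers, R. (2019). Practical differentially private top-$k$ selection with pay-what-you-get composition. arXiv:1905.04273.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
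- Dwork, C., Naor, M., Reingold, O., Rothblum, G., and Vadhan, S. (2009). On the complexity of differentially private data release. *STOC*.
- Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a Rényi filter. arXiv:2008.11193.
- Ghazi, B., et al. (2025). Private hyperparameter tuning with ex-post guarantee.
- Koskela, A., Redberg, R., and Wang, Y.-X. (2024). Privacy profiles for private selection. arXiv:2402.06701.
- Lebensold, J., Precup, D., and Balle, B. (2024). On the privacy of selection mechanisms with Gaussian noise. *AISTATS*. arXiv:2402.06137.
- Ligett, K., Neel, S., Roth, A., Waggoner, B., and Wu, Z. S. (2017). Accuracy first: Selecting a differential privacy level for accuracy constrained ERM. *NeurIPS*.
- Liu, P., Caulfield, A., Chen, M., Cummings, R., Geambasu, R., Lécuyer, M., and Tholoniat, P. (2026). Adaptive target-charging with privacy filters and individual accounting. arXiv:2612.17559.
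- Lyu, M., Su, D., and Li, N. (2017). Understanding the sparse vector technique for differential privacy. arXiv:1603.01699.
- Mironov, I. (2017). Rényi differential privacy. *CSF*.
- Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. (2026). Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895.
- Qiao, G., Su, W., and Zhang, L. (2021). Oneshot differentially private top-$k$ selection. *ICML*.
- Räisä, O., Koskela, A., and Honkela, A. (2026). Accuracy-first Rényi differential privacy and post-processing immunity. *ICML*. arXiv:2509.22213.
- Zhu, Y. and Wang, Y.-X. (2020). Improving sparse vector technique with Rényi differential privacy. *NeurIPS*.
- Zhu, Y. and Wang, Y.-X. (2022). Adaptive private-K-selection with adaptive K and application to multi-label PATE. arXiv:2203.16100.

## A PROOFS FROM SECTION 3

### A.1 Three Lemmas

The first lemma reduces ex-post zCDP to a bound on the score.

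**Lemma 10.** *Let $(P_\theta)_{\theta\in[0,1]}$ be a continuously differentiable family of strictly positive distributions on a finite set. Put $S_\theta=\partial_\theta\log P_\theta$, and let $\rho\ge0$ be a function on that set. Suppose that*
$$\sum_oP_\theta(o)\,e^{\lambda S_\theta(o)-\lambda^2\rho(o)}\le1\qquad\text{for all }\theta\in[0,1],\ \lambda>0.\tag{3}$$
*Then for every $\alpha>1$,*
$$A:=\sum_oP_1(o)^\alpha P_0(o)^{1-\alpha}e^{-\alpha(\alpha-1)\rho(o)}\le1 .$$

*Proof.* Let $R$ be the distribution proportional to the summands of $A$. Write $K(\theta)=\mathrm{KL}(R\|P_\theta)$ and $\bar\rho=\mathbb E_R\,\rho$. Taking logarithms in the definition of $R$ and averaging under $R$ gives
$$\log A=(\alpha-1)K(0)-\alpha K(1)-\alpha(\alpha-1)\bar\rho .$$

Write the sum in (3) as an expectation under $R$. Jensen's inequality gives $\lambda\mathbb E_RS_\theta-\lambda^2\bar\rho\le K(\theta)$. Since $K'=-\mathbb E_RS_\theta$, optimizing over $\lambda$ yields $-K'\le2\sqrt{\bar\rho K}$. Thus $-(\sqrt{K+\eta}\,)'\le\sqrt{\bar\rho}$ for every $\eta>0$. Integrating and letting $\eta\to0$,
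$$K(0)\le\left(\sqrt{K(1)}+\sqrt{\bar\rho}\right)^2\le\frac{\alpha}{\alpha-1}K(1)+\alpha\bar\rho .$$
Hence $\log A\le0$. ∎

The second lemma selects the fractional shift.

**Lemma 11.** *Let $y>0$ and $c=\coth y-1/y\in(0,1)$. Then $y(c-1)>-1$, and*
$$e^{w-y^2/2}\le1+w\qquad\text{for all }w\in[y(c-1),\,y(c+1)].$$

*Proof.* At the endpoints $w_\pm=y(c\pm1)$ we have $1+w_\pm=ye^{\pm y}/\sinh y>0$. Therefore
$$w_\pm-\log(1+w_\pm)=(y\coth y-1)+\log\frac{\sinh y}{y}.$$
Comparing Taylor coefficients shows that $y\cosh y\le(1+y^2/3)\sinh y$, that is, $\coth y-1/y\le y/3$. So the first term is at most $y^2/3$. The second equals $\int_0^y(\coth u-1/u)\,du$, which is at most $y^2/6$. This proves the inequality at both endpoints. Convexity of $e^{w-y^2/2}-1-w$ gives the rest. ∎

The third lemma constructs the replacement noise. Define
$$m(x)=\frac{\phi(x)}{\Phi(x)},\qquad \kappa(x)=x+m(x).$$
Differentiation gives $m'=-\kappa m$. For a standard Gaussian $Z$,
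$$\kappa(x)=\mathbb E[x-Z\mid Z<x]>0,\qquad \kappa'(x)=1-\kappa(x) m(x)=\operatorname{Var}(Z\mid Z<x)\in(0,1).$$

**Lemma 12.** *Let $z>0$, $\ell\ge3$ and $\gamma=5z^2e^{-\ell}$. There is $c=c(z,\ell)\in(0,1)$ such that, for every $\beta\in[z(c-1),z(c+1)]$, some probability density $g_\beta$ with CDF $G_\beta$ satisfies, for all $x$,*
$$\phi(x)e^{\beta x}\le e^{z^2\ell+\gamma}g_\beta(x),\tag{4}$$
$$\Phi(x)e^{-\beta m(x)}\le e^{\gamma}G_\beta(x),\tag{5}$$
$$\bar\Phi(x)e^{\beta\phi(x)/\bar\Phi(x)}\le e^{z^2\ell+\gamma}\bar G_\beta(x).\tag{6}$$

*Proof.* Put $H=\sqrt{2\ell}\ge\sqrt6$ and $y=zH$, so that $y^2/2=z^2\ell$. Take $c$ from Lemma 11. Then $-z\le\beta\le2z$ and $\beta>-1/H$. Define
$$E(v)=e^{\beta v-y^2/2}-1-\beta v,\qquad \Gamma=\int_{\mathbb R}E(\kappa(x))_+\,m(x)\,dx .$$
By Lemma 11, $E\le0$ on $[0,H]$. Steps 1–3 show that $\Gamma\le\gamma$, and Step 4 constructs $g_\beta$.

*Step 1: for $v\ge H$, we have $E'(v)\le B(v):=2z^2He^{2v^2/H^2-1/2}$.*

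Here $E'(v)=\beta(e^{\beta v-y^2/2}-1)$. If $\beta\ge0$, this is at most $2z(e^{2zv-z^2H^2/2}-1)_+$. The function
$$\zeta\mapsto e^{2\zeta v-\zeta^2H^2/2}=e^{2v^2/H^2}e^{-(\zeta H-2v/H)^2/2}$$
equals $1$ at $\zeta=0$ and has Lipschitz constant $He^{2v^2/H^2-1/2}$. This gives the claim.

If $\beta<0$, then
$$E'(v)\le|\beta|\left(|\beta|v+y^2/2\right)\le z^2H\left(v/H+1/2\right)\le B(v).$$
The last inequality uses $e^{2w^2-1/2}\ge2w^2+1/2\ge w+1/2$ for $w\ge1$.

*Step 2: if $v\ge H$ and $\kappa(x_v)=v$, then $\int_{x_v}^\infty m\le1.1\,\phi(v)/H$.*

Since $\kappa$ increases and $\kappa m=-m'$, the integral is at most $m(x_v)/H$. We have $m(2.4)<0.023$ and $\Phi(2.4)>0.99$. Thus $\kappa(2.4)<2.43<\sqrt6$, and so $x_v>2.4$. On $[2.4,\infty)$ we have $(\kappa m)'=m(\kappa'-\kappa^2)<0$, so $\kappa m<0.06$ there. Using $x_v=v-m(x_v)$,
$$m(x_v)=\frac{\phi(x_v)}{\Phi(x_v)}\le\frac{\phi(v)e^{v\,m(x_v)}}{\Phi(x_v)}\le\frac{e^{0.06}}{0.99}\phi(v)\le1.1\,\phi(v).$$

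*Step 3: $\Gamma\le\gamma$.*

Since $E(H)\le0$, Step 1 gives $E(u)_+\le\int_H^uB$ for $u\ge H$. By Tonelli's theorem and Step 2,
$$\Gamma\le\int_H^\infty B(v)\frac{1.1\,\phi(v)}{H}\,dv
=\frac{2.2\,z^2e^{-1/2}}{\sqrt{2\pi}}\int_H^\infty e^{-(1-4/H^2)v^2/2}\,dv
\le\frac{2.2\,e^{3/2}}{\sqrt{2\pi}\,(H-4/H)}\,z^2e^{-\ell}.$$
As $H-4/H\ge2/\sqrt6$, the coefficient is less than $4.9$.

*Step 4: the new noise.*

Let
$$W(x)=\Phi(x)\exp\left(-\beta m(x)+\int_{-\infty}^xE(\kappa(u))_+\,m(u)\,du\right).$$
Then $W(+\infty)=e^\Gamma$. Also $W(-\infty)=0$, because $m(x)\le|x|+\kappa(0)$ for $x\le0$. Using $m'=-\kappa m$,
$$W'=Wm\big(1+\beta\kappa+E(\kappa)_+\big)\ge Wm\,e^{\beta\kappa-y^2/2}\ge\Phi e^{-\beta m}\,m\,e^{\beta\kappa-y^2/2}=\phi(x)e^{\beta x-z^2\ell}.$$
Hence $G_\beta=e^{-\Gamma}W$ is a CDF, and (4) and (5) hold with $g_\beta=G_\beta'$.

Finally, $\phi(x)/\bar\Phi(x)=\mathbb E[Z\mid Z>x]$. By Jensen's inequality, the left side of (6) is at most $\int_x^\infty\phi(u)e^{\beta u}du$. Integrating (4) now gives (6). ∎

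### A.2 Gaussian Top-$k$

In this subsection and the next, fix $D\simeq D'$ and set
$$s_i=\frac{q_i(D)-q_i(D')}{\Delta}\in[-1,1],\qquad q_i^\theta=q_i(D')+\theta\Delta s_i .$$
Let $P_\theta$ be the output law when the query values are $q_i^\theta$. These values need not come from a dataset. Given $\lambda>0$ and $\ell\ge3$, apply Lemma 12 with $z=\lambda r$, and put $\beta_i=z(s_i+c)$. Every $\beta_i$ lies in the interval allowed by that lemma. Gaussian decay justifies each differentiation under an integral below.

*Proof of Theorem 3.* Write $v_i=q_i^\theta/\sigma_Z$. For $o=(i_1,\dots,i_k)$,
$$P_\theta(o)=\int_{x_1>\dots>x_k}\ \prod_{j=1}^k\phi(x_j-v_{i_j})\prod_{i\notin o}\Phi(x_k-v_i)\,dx .$$
Let $\mathbb E_o$ denote expectation over $x$ with density proportional to this integrand.

In the formula for $P_{\theta+h}(o)$, replace every $x_j$ by $x_j-hcr$. The domain is unchanged, and each $v_i$ is in effect replaced by $v_i+hr(s_i+c)$. Differentiating at $h=0$ gives
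$$\lambda S_\theta(o)=\mathbb E_o\left[\sum_{j=1}^k\beta_{i_j}(x_j-v_{i_j})-\sum_{i\notin o}\beta_i\,m(x_k-v_i)\right].$$
By Jensen's inequality, (4) and (5),
$$P_\theta(o)e^{\lambda S_\theta(o)}\le e^{kz^2\ell+n\gamma}\int_{x_1>\dots>x_k}\ \prod_{j=1}^kg_{\beta_{i_j}}(x_j-v_{i_j})\prod_{i\notin o}G_{\beta_i}(x_k-v_i)\,dx .$$
The last integral is the probability that top-$k$ returns $o$ when each $v_i$ receives independent noise with density $g_{\beta_i}$. These probabilities sum to one. Thus (3) holds with $\rho=r^2(k\ell+5ne^{-\ell})$, and Lemma 10 gives $\rho$-zCDP.

If $n\ge5k$, choose $\ell=\log(5n/k)\ge3$. Then $\rho=r^2k\log(5en/k)\le r^2k\log(14n/k)$. If $n<5k$, post-processing the Gaussian mechanism already gives the parameter $nr^2/2\le r^2k\log14$. ∎

### A.3 Gaussian Sparse Vector

*Proof of Theorem 4.* First suppose that the number of queries is bounded, so there are finitely many transcripts. Fix a transcript $o$, and let $T$ be its set of positive positions. The query $q_i$, and hence $s_i$ and $\beta_i$, depend only on the first $i-1$ answers. So does the index $j(i)$ of the threshold used at step $i$. With $N=N(o)$ and $u_i=(\tau+\sigma_Xx_{j(i)}-q_i^\theta)/\sigma_Z$,
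$$P_\theta(o)=\int_{\mathbb R^N}\prod_{j=1}^N\phi(x_j)\prod_{i\notin T}\Phi(u_i)\prod_{i\in T}\bar\Phi(u_i)\,dx .$$
Again let $\mathbb E_o$ denote expectation with density proportional to the integrand.

In $P_{\theta+h}(o)$, replace every $x_j$ by $x_j-hcr_X$. Since $\sigma_Xr_X/\sigma_Z=r$, the argument $u_i$ becomes $u_i-hr(s_i+c)$. Differentiating at $h=0$ and writing $\mu=\lambda cr_X$,
$$\lambda S_\theta(o)=\mathbb E_o\left[\mu\sum_jx_j-\sum_{i\notin T}\beta_i\,m(u_i)+\sum_{i\in T}\beta_i\frac{\phi(u_i)}{\bar\Phi(u_i)}\right].$$
Apply Jensen's inequality, then (5), (6) and the identity $\phi(x)e^{\mu x}=e^{\mu^2/2}\phi(x-\mu)$. Since $0<c<1$, this gives
$$P_\theta(o)e^{\lambda S_\theta(o)}\le e^{N\mu^2/2+k(o)z^2\ell+t(o)\gamma}\,Q(o)\le e^{\lambda^2\rho_\ell(o)}Q(o),$$
where
$$Q(o)=\int_{\mathbb R^N}\prod_j\phi(x_j-\mu)\prod_{i\notin T}G_{\beta_i}(u_i)\prod_{i\in T}\bar G_{\beta_i}(u_i)\,dx .$$

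Now $Q$ is the transcript law for the same analyst when the standardized threshold noises are $\mathcal N(\mu,1)$ and the standardized noise at step $i$ has density $g_{\beta_i}$. This is a well-defined interaction because $\beta_i$ depends only on earlier answers. Hence $\sum_oQ(o)=1$, which proves (3). Lemma 10 gives the claim.

For a general analyst, truncate the interaction after $n$ queries. Every original transcript of length at most $n$ keeps its probabilities and its cost, so these transcripts contribute at most $1$ to (1). Let $n\to\infty$. ∎

*Proof of Corollary 5.* For (i), every transcript has $\rho_\ell(o)\le Nr_X^2/2+r^2(k\ell+5ne^{-\ell})$. Conclude as in the last paragraph of the proof of Theorem 3.

For (ii), take inequality (1) with $\epsilon_{\rm p}=\alpha\rho_{3+j}$ for each integer $j\ge0$. Average these inequalities with weights $1/((j+1)(j+2))$, which sum to one. For each $o$, keep only the term $j=\lfloor L\rfloor$, where $L=\log(t/\bar k)$. Its weight is at least $(2+L)^{-2}$. Put $f=L-j\in[0,1)$. Since $5e^{-3}<1/4$ and $e^f/4-f\le1/4$,
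$$(3+j)k(o)+5e^{-3-j}t\le\bar k\left(3+L-f+e^f/4\right)\le\bar k\,(L+3.25)\le\bar k\log(26t/\bar k).$$
Substituting these two bounds gives (1) with the stated $\epsilon_{\rm p}$. ∎

*Proof of Proposition 7.* Let $G$ and $g$ be the standard logistic CDF and density. Redefine $m=g/G=1-G$ and $\kappa=-m'/m=G\in(0,1)$. Take $c$ from Lemma 11 with $y=z$. For $\beta\in[z(c-1),z(c+1)]$, the product $\beta\kappa$ lies in the same interval. So $G_\beta:=Ge^{-\beta m}$ satisfies
$$G_\beta'=G_\beta\,m\,(1+\beta\kappa)\ge g\,e^{\beta(\kappa-m)-z^2/2}.$$
Its limits at $\mp\infty$ are $0$ and $1$, so it is a CDF.

Since $\kappa-m=-g'/g$, we have $\int_x^\infty(\kappa-m)g=g(x)$. Jensen's inequality then gives $\bar Ge^{\beta g/\bar G}\le e^{z^2/2}\bar G_\beta$. Thus the logistic analogues of (5) and (6) hold with $\gamma=0$ and $\ell=1/2$. The proof of Theorem 4 applies with $G,g$ in place of $\Phi,\phi$ in the query factors. ∎

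### A.4 Optimality

*Proof of Theorem 6.* Fix $\varepsilon\in(0,1)$, and put $L=\sqrt{2\log(n/k)}$ and $u=(1-2\varepsilon)L$. On a domain with two neighboring datasets, take the non-adaptive queries
$$q_i(D')=\tau-\sigma_Zu,\qquad q_i(D)=q_i(D')+\Delta s_i,\qquad s\in\{-1,1\}^n.$$
For top-$k$, set $\tau=0$. For SVT, stop at the $k$-th $\top$ or after $n$ queries. Let $Z_1,\dots,Z_n$ be the standardized query noises and $Z_0$ the standardized threshold noise. Let $T$ be the set of selected indices. All expectations below are under $D'$.

The output law is positive on a finite set and is smooth in $r$. Its score at $r=0$ is $\sum_is_i\xi_i$, where $\xi_i=\mathbb E[Z_i\mid o]$. Since $\rho$-zCDP bounds the KL divergence by $\rho$,
$$\liminf_{\Delta\to0}\frac{\rho^*}{r^2}\ge\frac12\max_s\mathbb E\Big(\sum_is_i\xi_i\Big)^2\ge\frac12\,\mathbb E\sum_{i\in T}\xi_i^2\ge\frac1{2k}\Big(\mathbb E\sum_{i\in T}Z_i\Big)^2.\tag{7}$$
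The second inequality averages over uniform signs and drops the terms outside $T$. The third uses Cauchy–Schwarz, $|T|\le k$, and the fact that $o$ determines $T$.

Let $\mathcal A$ be the event that at least $k$ of $Z_1,\dots,Z_n$ exceed $(1-\varepsilon)L$ and that $\sigma_XZ_0/\sigma_Z\le\varepsilon L$. The number of exceedances is binomial, and its mean divided by $k$ is $(n/k)\bar\Phi((1-\varepsilon)L)$. This tends to infinity with $n/k$. By Chebyshev's inequality, $\Pr[\mathcal A]\to1$ as $n/k\to\infty$, uniformly in $k$.

For SVT, $|T|=k$ on $\mathcal A$, and every selected index has $Z_i\ge u+\sigma_XZ_0/\sigma_Z$. Hence
$$\sum_{i\in T}Z_i\ge ku\mathbf 1_{\mathcal A}-k\,\sigma_X|Z_0|/\sigma_Z .$$
For top-$k$, the sum is at least $ku$ on $\mathcal A$, and it is always at least $-\sum_{i=1}^k|Z_i|$. In both cases $\mathbb E\sum_{i\in T}Z_i\ge(1-o(1))ku$, uniformly in $k$.

The right side of (7) is therefore at least $(1-o(1))(1-2\varepsilon)^2k\log(n/k)$. Choose $\varepsilon$ small, and then $C$ large. ∎

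### A.5 Exact Pure Loss

*Proof of Theorem 8.* Let $f$ be the threshold noise density. We use three standard facts.

1. The CDF and the survival function of a log-concave density are log-concave.
2. If $h>0$ is log-concave and $\xi\ge0$, then $h(x-\xi)/h(x)$ is non-decreasing in $x$, and $h(x+\xi)/h(x)$ is non-increasing.
3. If $U,V\ge0$ are monotone in the same direction, then $\mathbb E[UV]\ge\mathbb E[U]\,\mathbb E[V]$ under any distribution on $\mathbb R$ (Chebyshev's association inequality).

Fix $o$, with positive positions $T$. For $v\in[a,b]^t$, define
$$I_\xi(v)=\int f(x)\prod_{i\notin T}G(x+\tau-v_i+\xi)\prod_{i\in T}\bar G(x+\tau-v_i-\xi)\,dx .$$
Let $\pi_v$ be the probability density proportional to the integrand of $I_0(v)$. With $v_i=q_i(D')$, we have $P'(o)=I_0(v)$, and monotonicity of $G$ gives $P(o)\le I_\Delta(v)$. It remains to maximize $I_\Delta/I_0$.

Substituting $x\mapsto x-\Delta$ in $I_\Delta$ shows that $I_\Delta(v)/I_0(v)=\mathbb E_{\pi_v}U_+$, where
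$$U_+(x)=\frac{f(x-\Delta)}{f(x)}\prod_{i\in T}\frac{\bar G(x+\tau-v_i-2\Delta)}{\bar G(x+\tau-v_i)}.$$
This function is non-decreasing and does not involve the coordinates outside $T$. Raising those coordinates to $b$ reweights $\pi_v$ by the non-decreasing function $\prod_{i\notin T}G(x+\tau-b)/G(x+\tau-v_i)$. By fact 3, the ratio does not decrease.

Substituting $x\mapsto x+\Delta$ instead shows that $I_\Delta(v)/I_0(v)=\mathbb E_{\pi_v}U_-$, where
$$U_-(x)=\frac{f(x+\Delta)}{f(x)}\prod_{i\notin T}\frac{G(x+\tau-v_i+2\Delta)}{G(x+\tau-v_i)}.$$
This function is non-increasing and does not involve the coordinates in $T$. Lowering those coordinates to $a$ reweights $\pi_v$ by the non-increasing function $\prod_{i\in T}\bar G(x+\tau-a)/\bar G(x+\tau-v_i)$. Again the ratio does not decrease.

After both moves the ratio equals $F_\Delta(t,k)/F_0(t,k)$. It is attained by taking $(q_i(D),q_i(D'))=(b-\Delta,b)$ for $i\notin T$ and $(a+\Delta,a)$ for $i\in T$.

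For (2), the inequality $m(w)\ge-w$ gives $\log\big(\Phi(w+r)/\Phi(w)\big)\ge-rw-r^2/2$. In the integrand of $F_0$, a negative factor is $\Phi(w_1)$ and a positive factor is $\Phi(w_2)$, with
$$w_1=\frac{x+\tau-b}{\sigma_Z},\qquad w_2=\frac{a-\tau-x}{\sigma_Z},\qquad w_1+w_2=-\frac{b-a}{\sigma_Z}.$$
Passing to $F_\Delta$ therefore multiplies each such pair of factors by at least $\exp\big(r(b-a)/\sigma_Z-r^2\big)$, for every $x$. There are $\min\{k,t-k\}$ disjoint pairs, and no remaining factor decreases. This proves (2). ∎
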